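\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\title{Testing Sign Congruence: A Simpler Proof of Size Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given jointly normal estimators of two parameters, one can test whether the
parameters share a sign by rejecting when the two $t$-statistics are large and
point in opposite directions. Miller, Molinari, and Stoye prove that this test,
due to Russek-Cohen and Simon, has exactly its nominal size. They combine a
conditioning argument based on Anderson's lemma with a reflection argument based
on positive quadrant dependence. I replace both arguments with one comparison of
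the normal density at two opposite points. The proof uses only elementary
calculus and covers every correlation in $[-1,1]$.
\end{abstract}

\section{Introduction}

Does a treatment that helps one group harm another? Do two studies disagree about
the direction of an effect? Questions like these, which also arise in mediation
analysis and in work on marginal treatment effects (Brinch, Mogstad, and Wiswall,
2017), lead to the null hypothesis
\begin{equation}\label{eq:null}
H_0:\ \mu_1\mu_2\ge 0 .
\end{equation}

Miller, Molinari, and Stoye (2024, MMS henceforth) recommend rejecting
\eqref{eq:null} if the two $t$-statistics have opposite signs and both exceed a
critical value in magnitude. For nonnegatively correlated estimators, the critical
value is the usual one-sided one. Under negative correlation, it is calibrated
along a single half-axis of the parameter space. Their main result (MMS,
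Theorem 2.1) says that, in either case, the test's size over all of $H_0$ equals the
nominal level.

This paper gives a simpler proof of that theorem. The derivative of the rejection
probability with respect to one mean is an integral of the difference between the
density at a point and the density at the opposite point. The sign of this
difference is the sign of an expression that is linear in the means. Inspecting
that expression shows both that the half-axis is least favorable and that, for
nonnegative correlation, the one-sided critical value is correct.

Neither the test nor the theorem is new. MMS attribute them to Russek-Cohen and
Simon (1993, Theorem 6.1). The uncorrelated case is covered by Gail and Simon
(1985) and reappears in Kaplan (2015). Sasabuchi (1980) and Berger (1989) study
closely related tests of linear inequalities on normal means. Kim (2026) allows
for any number of parameters; her Proposition 1 extends the result for nonnegative
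correlation, and she refers to MMS for a self-contained proof of the bivariate
case. The MMS proof is the simplest that I know of, and it serves as my
benchmark.\footnote{I know the results of Russek-Cohen and Simon (1993) and Kaplan
(2015) through the accounts in MMS and Kim (2026). Of the proofs in the works
cited in this paragraph, I have compared mine only with that of MMS.}

Section \ref{sec:test} states the theorem, explains the idea of the proof, and
compares it with the benchmark. Section \ref{sec:calibration} records a by-product
about negative correlation. Proofs are in the appendix.

\section{The Testing Procedure}\label{sec:test}

\subsection{Setting Up the Testing Problem}

The model is that of MMS.

\begin{assumption}\label{as:normal}
The estimators $(\hat\mu_1,\hat\mu_2)$ are jointly normal with means
$(\mu_1,\mu_2)$, known standard deviations $\sigma_1,\sigma_2>0$, and known
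correlation $\rho\in[-1,1]$.
\end{assumption}

With $(a,b)=(\mu_1/\sigma_1,\mu_2/\sigma_2)$, the null hypothesis reads $ab\ge0$
and the $t$-statistics are
\begin{equation}\label{eq:X}
\begin{pmatrix}\hat\mu_1/\sigma_1\\ \hat\mu_2/\sigma_2\end{pmatrix}
=\begin{pmatrix}a+X_1\\ b+X_2\end{pmatrix},
\qquad
\begin{pmatrix}X_1\\X_2\end{pmatrix}\sim
\mathcal N\left(\begin{pmatrix}0\\0\end{pmatrix},
\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\right).
\end{equation}
Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution
function.

\subsection{Revisiting the Test and Its Size}

Fix a level $\alpha\in(0,1)$, with $\alpha\le1/2$ if $\rho\ge0$.\footnote{MMS
leave this restriction implicit. It is necessary because a negative critical value
gives the same test as the critical value $0$, whose size for $\rho\ge0$ is $1/2$.
For the same reason, requiring $c_\alpha\ge0$ in part (ii) of the definition loses
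nothing.}

\begin{definition}[Sign Congruence Test]\label{def:test}
The test rejects $H_0$ when
\[
\hat\mu_1\hat\mu_2<0\quad\text{and}\quad
\min\{|\hat\mu_1|/\sigma_1,\,|\hat\mu_2|/\sigma_2\}\ge c_\alpha .
\]
The critical value is chosen as follows.
\begin{itemize}
\item[(i)] For $\rho\ge0$, it is $c_\alpha=\Phi^{-1}(1-\alpha)$.
\item[(ii)] For $\rho<0$, it is a number $c_\alpha\ge0$ that solves
\begin{equation}\label{eq:calibrate}
\sup_{t\ge0}\,\Pr\bigl(X_1(t+X_2)<0,\ \min\{|X_1|,|t+X_2|\}>c_\alpha\bigr)=\alpha .
\end{equation}
\end{itemize}
\end{definition}

\begin{theorem}[Russek-Cohen and Simon; MMS]\label{th:main}
Under Assumption \ref{as:normal}, the test is nonconservatively valid, that is,
\[
\sup_{\mu_1,\mu_2:\ \mu_1\mu_2\ge0}\Pr(\text{the test rejects})=\alpha .
\]
\end{theorem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.85]
\fill[gray!25] (0,0) rectangle (3.3,3.3);
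\fill[gray!25] (0,0) rectangle (-3.3,-3.3);
\fill[blue!12] (1.2,-1.2) rectangle (3.3,-3.3);
\fill[blue!12] (-1.2,1.2) rectangle (-3.3,3.3);
\draw[->] (-3.3,0)--(3.6,0) node[right] {$\hat\mu_1/\sigma_1$};
\draw[->] (0,-3.3)--(0,3.6) node[above] {$\hat\mu_2/\sigma_2$};
\draw[very thick,blue] (1.2,-1.2)--(1.2,-3.3);
\draw[very thick,blue] (-1.2,1.2)--(-1.2,3.3);
\draw[dashed] (-1.2,2.3)--(1.2,-2.3);
\fill (1.2,-2.3) circle (2.2pt) node[right] {$(c,-y)$};
\fill (-1.2,2.3) circle (2.2pt) node[left] {$(-c,y)$};
\fill (0.9,2) circle (2.2pt) node[above] {$(a,b)$};
\draw[->,thick] (0.9,2)--(1.7,2);
\end{tikzpicture}
\caption{The null hypothesis (gray) and the rejection region (blue). As the mean
moves right, probability enters the rejection region at $(c,-y)$ and leaves it at
$(-c,y)$.}
\label{fig:edges}
\end{figure}

Appendix \ref{app:main} contains the whole proof, and Figure \ref{fig:edges} shows
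the idea. Write $c=c_\alpha$ and move the mean $(a,b)$ slightly to the right.
Probability enters the southeastern part of the rejection region through its
vertical edge and leaves the northwestern part through its vertical edge. These
edges consist of pairs of opposite points $(c,-y)$ and $(-c,y)$ with $y\ge c$. The
density at the entry point minus the density at the exit point has the sign of
\[
a(c+\rho y)-b(y+\rho c).
\]
If $0\le a\le b$, this is nonpositive for every pair, so moving the smaller mean
to zero can only raise the rejection probability. If $b=0\le a$ and $\rho\ge0$, it
is nonnegative for every pair, so moving outward along the axis raises the
rejection probability further. Far out on the axis, the test becomes an ordinary
one-sided test.

\subsection{Comparison with the Earlier Proof}

MMS reach the boundary of $H_0$ through their Lemma A.1. It changes coordinates to
the sum and the difference of the $t$-statistics, uses their independence to
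condition on the difference, and applies Anderson's (1955) lemma, or a derivative
calculation, on each slice. A second argument handles $\rho\ge0$ on the boundary.
It reflects one part of the rejection region and bounds the resulting change in
probability by positive quadrant dependence.

I keep their outline, their use of symmetry, and their limit along the axis.
Differentiating a power function to find its maximum is also a standard device.
The simplification comes from differentiating parallel to an axis and pairing
opposite points. One density ratio, displayed in \eqref{eq:ratio}, then does the
work of both arguments, with no rotation, conditioning, or auxiliary probability
inequality.

\section{Can Calibration be Avoided?}\label{sec:calibration}

MMS (Appendix B) report that, for moderately negative $\rho$, the calibrated
critical value matches the one-sided one to $15$ decimals. The derivative that
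proves Theorem \ref{th:main} shows that the two are never exactly equal. The next
result also confirms that \eqref{eq:calibrate} determines $c_\alpha$ at all
conventional levels. It is not used in the proof of the theorem.

\begin{proposition}\label{prop:calibration}
Let $\rho<0$ and $\alpha\in(0,1/2]$. Then \eqref{eq:calibrate} has exactly one
solution, and
\[
\Phi^{-1}(1-\alpha)<c_\alpha\le\Phi^{-1}(1-\alpha/2).
\]
\end{proposition}

Thus $\rho=0$ is the exact dividing line between the two cases of Definition
\ref{def:test}, although the MMS computations show that the difference matters in
practice only under strong negative correlation.

\section{Conclusion}

The size of the sign congruence test can be found by asking which of two opposite
points has the higher density. The answer reduces the null hypothesis to a
half-axis for every correlation, and it yields the one-sided critical value
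whenever the correlation is nonnegative. The argument is for two parameters; for
more than two, see Gail and Simon (1985) and Kim (2026).

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

Write $c=c_\alpha\ge0$. Since $X_1$ and $X_2$ have no atoms, the rejection
probability is
\begin{equation}\label{eq:pi}
\pi(a,b)=\Pr(a+X_1>c,\ b+X_2<-c)+\Pr(a+X_1<-c,\ b+X_2>c).
\end{equation}
The law of $(X_1,X_2)$ is unchanged if the coordinates are swapped or both are
negated. Hence $\pi(a,b)=\pi(b,a)=\pi(-a,-b)$, and the size is
$\sup_{0\le a\le b}\pi(a,b)$.

Let $|\rho|<1$, so that $(X_1,X_2)$ has density
$f(u,v)\propto\exp\{-(u^2-2\rho uv+v^2)/(2-2\rho^2)\}$. In \eqref{eq:pi}, $a$
enters only through the limits of integration for $X_1$. The fundamental theorem
of calculus therefore gives
\begin{equation}\label{eq:derivative}
\frac{\partial\pi}{\partial a}(a,b)
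=\int_c^\infty\bigl[f(c-a,\,-y-b)-f(-c-a,\,y-b)\bigr]\,dy ,
\end{equation}
and expanding the exponents gives
\begin{equation}\label{eq:ratio}
\log\frac{f(c-a,\,-y-b)}{f(-c-a,\,y-b)}
=\frac{2}{1-\rho^2}\bigl[a(c+\rho y)-b(y+\rho c)\bigr].
\end{equation}
The integrand in \eqref{eq:derivative} has the sign of the bracket in
\eqref{eq:ratio}. As $y\ge c\ge0$, two facts follow.
\begin{itemize}
\item[(A)] \emph{$\pi(a,b)$ is nonincreasing in $a\in[0,b]$,} because there
$a(c+\rho y)\le a(y+\rho c)\le b(y+\rho c)$.
\item[(B)] \emph{If $\rho\ge0$, then $\pi(a,0)$ is nondecreasing in $a\ge0$,}
because $a(c+\rho y)\ge0$.
\end{itemize}
Both monotonicity statements pass to the limit as $|\rho|\to1$. Indeed, writing
$X_2=\rho X_1+\sqrt{1-\rho^2}\,Y$ with $Y$ standard normal and independent of
$X_1$, bounded convergence shows that \eqref{eq:pi} is continuous in
$\rho\in[-1,1]$.

By (A), the size equals $\sup_{t\ge0}\pi(0,t)$. If $\rho<0$, this is $\alpha$ by
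\eqref{eq:calibrate}. If $\rho\ge0$, then symmetry and (B) give
\[
\sup_{t\ge0}\pi(0,t)=\lim_{t\to\infty}\pi(t,0)=\Pr(X_2<-c)=\alpha .
\tag*{$\square$}
\]

\subsection{Proof of Proposition \ref{prop:calibration}}

For any $c\ge0$, let $\pi_c$ denote the function in \eqref{eq:pi} and set
$S(c)=\sup_{t\ge0}\pi_c(t,0)$. By symmetry, \eqref{eq:calibrate} reads
$S(c_\alpha)=\alpha$. As above, $\pi_c(t,0)\to\Phi(-c)$ as $t\to\infty$.

This limit is approached strictly from above. For $\rho=-1$, that is clear from
$\pi_c(t,0)=\Phi(-c)+\Phi(-c-t)$. For $-1<\rho<0$, put $\tau=\sqrt{1-\rho^2}$ and
substitute $f(u,v)=\varphi(u)\varphi((v-\rho u)/\tau)/\tau$ into
\eqref{eq:derivative} to get
\[
\frac{d}{dt}\pi_c(t,0)=\varphi(c+t)\left[
e^{2ct}\,\Phi\!\left(\frac{\rho t-(1+\rho)c}{\tau}\right)
-\Phi\!\left(\frac{-\rho t-(1+\rho)c}{\tau}\right)\right].
\]
Since $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, the bracket tends to $-1$ as
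$t\to\infty$, so $\pi_c(t,0)$ is eventually strictly decreasing. In both cases,
the supremum $S(c)$ is therefore attained at a finite $t$, and
\begin{equation}\label{eq:bounds}
\Phi(-c)<S(c)\le\Pr(|X_2|>c)=2\Phi(-c).
\end{equation}

For each $t\ge0$, $\pi_c(t,0)$ is strictly decreasing in $c$, by positivity of $f$
if $\rho>-1$ and by the explicit formula if $\rho=-1$. Because the supremum is
attained, $S$ is strictly decreasing too. It is also continuous, since for $c<c'$,
\[
\pi_c(t,0)-\pi_{c'}(t,0)\le\Pr(c<|t+X_1|\le c')+\Pr(c<|X_2|\le c')
\le4\varphi(0)(c'-c).
\]
By \eqref{eq:bounds},
$S(\Phi^{-1}(1-\alpha))>\alpha\ge S(\Phi^{-1}(1-\alpha/2))$, and the intermediate
value theorem completes the proof. \hfill$\square$

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item Anderson, T. W. (1955): ``The Integral of a Symmetric Unimodal Function over
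a Symmetric Convex Set and Some Probability Inequalities,'' \emph{Proceedings of
the American Mathematical Society}, 6, 170--176.
\item Berger, R. L. (1989): ``Uniformly More Powerful Tests for Hypotheses
Concerning Linear Inequalities and Normal Means,'' \emph{Journal of the American
Statistical Association}, 84, 192--199.
\item Brinch, C. N., M. Mogstad, and M. Wiswall (2017): ``Beyond LATE with a
Discrete Instrument,'' \emph{Journal of Political Economy}, 125, 985--1039.
\item Gail, M., and R. Simon (1985): ``Testing for Qualitative Interactions
between Treatment Effects and Patient Subsets,'' \emph{Biometrics}, 41, 361--372.
\item Kaplan, D. M. (2015): ``Bayesian and Frequentist Tests of Sign Equality and
Other Nonlinear Inequalities,'' working paper, University of Missouri.
\item Kim, D. (2026): ``Testing Sign Agreement,'' arXiv:2608.10294.
\item Miller, D. L., F. Molinari, and J. Stoye (2024): ``Testing Sign Congruence
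Between Two Parameters,'' arXiv:2405.11759. Cited in the version of July 2025.
\item Russek-Cohen, E., and R. M. Simon (1993): ``Qualitative Interactions in
Multifactor Studies,'' \emph{Biometrics}, 49, 467--477.
\item Sasabuchi, S. (1980): ``A Test of a Multivariate Normal Mean with Composite
Hypotheses Determined by Linear Inequalities,'' \emph{Biometrika}, 67, 429--439.
\end{list}

\end{document}
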